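\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Polynomials with only large determinantal representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Thom have proved that a polynomial of degree $d$ in $n$ variables which has a monic hermitian or symmetric determinantal representation has one of size $nd$. We determine how far this can be improved: in both cases the optimal bound is $nd/\sqrt8+O(n+d)$. Taking powers does not lower the constant. We construct irreducible polynomials $p$ with a symmetric representation of size $nd/\sqrt8-O(n+d)$, such that every monic hermitian representation of $p^r$ consists of $r$ copies of it and a trivial block. This uniqueness extends to pencils of operators. It also yields explicit irreducible quartics that have a determinantal representation, although their generalized Clifford algebras have no $*$-representation on any nonzero Hilbert space.
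\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \textit{determinantal representation} of $p\in\R[x_1,\ldots,x_n]$ is an identity
$$p=\det\M,\qquad \M=I+x_1M_1+\cdots+x_nM_n,$$
with hermitian matrices $M_i$. So all representations in this paper are monic. The \textit{size} of the representation is the size of the $M_i$, and it is called \textit{symmetric} if the $M_i$ are real. A polynomial with a representation is a \textit{real zero polynomial}: $p(0)=1$, and $p$ has only real zeros on each real line through the origin. The representation describes the region around the origin bounded by $p=0$ as the spectrahedron $\{a\mid \M(a)\succeq0\}$, and its size is the size of the resulting semidefinite programs.

The size is at least the degree $d$ of $p$. For $n=2$, every real zero polynomial has a representation of size $d$, by the theorem of Helton and Vinnikov \cite{hv}. In more variables there need not be any representation, as Br\"and\'en \cite{br} has shown. If there is one, its size may have to exceed $d$, so that the terms of high degree cancel in the determinant. Netzer and Thom \cite[Theorem 2.4]{nt} have proved that size $nd$ is then always enough. Their theorem that almost no real zero polynomial has a representation, for suitable $n$ and $d$, rests on this bound.

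Let $s_\C(n,d)$ be the least number such that each polynomial of degree at most $d$ in $n$ variables that has a representation has one of at most this size. Define $s_\R(n,d)$ in the same way with symmetric representations. The published lower bounds that we know of are at most linear in $n+d$. Those in \cite[Theorems 2.11 and 2.15]{nt} are of order $n/d+d$. Kummer \cite{ku} has bounds linear in $n$ for balls, and a bound for cubic surfaces. The exponential bounds of Raghavendra, Ryder, Srivastava and Weitz \cite{rrsw} address a different question, since they concern convex sets whose defining polynomial is not itself assumed to be a determinant.

One may also hope to save by passing to powers. For $n>3$, a symmetric representation of $1-x_1^2-\cdots-x_n^2$ has size at least $n$. Yet each quadratic real zero polynomial has a power $p^r$ with a representation of size only $2r$ \cite[Theorem 5.3]{nt}. Representations of $p^r$ of size $rd$ are the ones described by the generalized Clifford algebra of \cite{nt}.

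We find the exact leading term of $s_\C$ and $s_\R$, and show that in general powers save nothing.

\begin{theorem*}
For all $n,d\geq1$, both $s_\C(n,d)$ and $s_\R(n,d)$ lie between
$$\frac{nd}{\sqrt8}-5n-4d\qquad\mbox{and}\qquad\frac{nd}{\sqrt8}+n+d.$$
For $n\geq5$ and $d\geq2$ there is an irreducible polynomial $p$ of degree at most $d$ in $n$ variables, with a symmetric representation $\M$ of size at least $nd/\sqrt8-5n-4d$, such that for every $r\geq 1$ each representation of $p^r$ is unitarily equivalent to $\M^{\oplus r}\oplus I$.
\end{theorem*}

Here the identity block may be absent. The theorem gives the asymptotics whenever both $n$ and $d$ tend to infinity. It does not give the leading constant if one of them is fixed, and it makes no statement on representations of other multiples $qp$.

The paper is organized as follows. Section \ref{upper} contains the upper bound (Theorem \ref{up}). We show that the part of a pencil that exceeds size $d$ enters the determinant only through a matrix $B(x)^*B(x)$ of rank at most $d/2$. We then shorten this factorization with the Gram matrix argument of Choi, Lam and Reznick \cite{clr}. In Section \ref{forms} we construct matrices $B(x)^tB(x)$ with a long factorization that is unique, even if operator coefficients are allowed. In Section \ref{unique} we add four variables, which force every representation of the determinant to come from such a factorization (Theorem \ref{rigid}). This gives the lower bound (Theorem \ref{low}). In Section \ref{clifford} we apply the result to generalized Clifford algebras and give explicit quartic examples.

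Section \ref{forms} uses two ideas from elsewhere. Prescribing generic real zeros in order to make a sum of squares decomposition unique is the method of Scheiderer \cite{sch}. The special position argument in Lemma \ref{pair} is modelled on the proof by He, Li, Sun and Zhang \cite{hlsz} that Shearer's bound is tight in the quantum local lemma. Indeed, the number $1-1/\sqrt2$ below is the smaller root of $1-4t+2t^2$, which is Shearer's threshold for the $4$-cycle. The constant $1/\sqrt2$ was also conjectured by Dastidar, Weicht and Wein \cite{dww} for a related problem on generic spaces of matrices.

Section \ref{forms} implies lower bounds on the sum of squares length of real biquadratic forms as well. These lengths have been studied recently, see for example \cite{cqx,py}, and we claim no priority for that consequence. A bound on the length would not be enough for our theorem. The form $x_1^2+\cdots+x_n^2$ has length $n$, but is a single square once matrix coefficients are allowed.

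\section{An upper bound on the size}\label{upper}

Let $L(x)=x_1M_1+\cdots+x_nM_n$ be hermitian of size $N$, and let $p=\det(I+L)$ have degree $d$. With the homogenization $\hat p(t,x)=t^dp(x/t)$ we have
\begin{equation}\label{char}
\det(tI+L(x))=t^{N-d}\,\hat p(t,x).
\end{equation}
So $p$ determines the nonzero eigenvalues of $L(a)$, for each $a\in\R^n$. The rank of $L(a)$ is at most $d$, with equality for generic $a$. These facts are Proposition 2.1 and Corollary 2.3 in \cite{nt}.

\begin{theorem}\label{up}
Let $p\in\R[x_1,\ldots,x_n]$ have degree $d\geq1$ and put $m=\lfloor d/2\rfloor$. If $p$ has a determinantal representation, then it has one of size at most
$$d+m\sqrt{\tbinom n2}.$$
If $p$ has a symmetric representation, then it has a symmetric one of size at most
$$d+\sqrt{m(m+1)\tbinom n2}.$$
Both numbers are at most $d+n(d+1)/\sqrt8$.
\end{theorem}

\begin{proof}
Let $I+L$ be a representation of minimal size $d+k$, and assume $k\geq 1$. After a linear change of variables, $M_n$ has rank $d$. After a unitary base change, $M_n$ is the direct sum of an invertible matrix of size $d$ and a zero block. Write accordingly
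$$L(x)=\begin{pmatrix}A(x)&B(x)^*\\ B(x)&C(x)\end{pmatrix}.$$
Then $B$ and $C$ do not involve $x_n$. Fix real $x_1,\ldots,x_{n-1}$. For large $x_n$ the matrix $A(x)$ is invertible, and since $L(x)$ has rank at most $d$ we get
$$C(x)=B(x)A(x)^{-1}B(x)^*.$$
Letting $x_n\to\infty$ shows $C=0$. The same equation now says that the image of $B(x)^*$ is totally isotropic for a nondegenerate hermitian form on $\C^d$. So $B(x)$ has rank at most $m$ at all real points, and thus its rank $\rho$ over the field $\C(x)$ is at most $m$. Taking a Schur complement gives
$$p=\det(I+A-B^*B).$$

Let $B_0$ consist of $\rho$ columns of $B$ that span the column space over $\C(x)$. We claim that the map $S\mapsto B_0^*SB_0$ is injective on hermitian $k\times k$ matrices. Assume $S\neq0$ is in the kernel. Since $B=B_0R$ for a matrix $R$ of rational functions, also $B^*SB=0$. After multiplying $S$ with a real number, $I+S$ is positive semidefinite and singular. So $I+S=G^*G$, where $G$ has fewer than $k$ rows. Replacing $B$ by $GB$ does not change $B^*B$, and gives a smaller representation of $p$. This contradiction proves the claim.

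The map takes values in the hermitian $\rho\times\rho$ matrices of quadratic forms in $n-1$ variables. Comparing real dimensions gives $k^2\leq m^2\binom n2$. In the symmetric case the same proof works over $\R$, with symmetric $S$, and gives $\binom{k+1}2\leq\binom{m+1}2\binom n2$. For the last statement use $m(m+1)\leq(d+1)^2/4$ and $\binom n2\leq n^2/2$.
\end{proof}

\section{Matrix forms with a unique factorization}\label{forms}

In this section $V,C,C_1,C_2,\ldots$ are finite dimensional real vector spaces, and $\nu=\dim V$.

\begin{definition}
Let $Z_1$ and $Z_2$ be finite lists of points in $V\times C_1$ and $V\times C_2$. We call $(Z_1,Z_2)$ a \textit{determining pair} if $T=0$ is the only multilinear form $T\colon V\times V\times C_1\times C_2\to\R$ that is alternating in the first two arguments and satisfies
\begin{equation}\label{van}
T(x,\cdot,c,\cdot)=0\ \mbox{ for }(x,c)\in Z_1,\qquad T(x,\cdot,\cdot,c)=0\ \mbox{ for }(x,c)\in Z_2.
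\end{equation}
A list $Z$ in $V\times C$ is \textit{determining} if $(Z,Z)$ is a determining pair.
\end{definition}

The conditions \eqref{van} are linear in $T$, with coefficients that are polynomials in the points. So for lists of fixed lengths both properties are Zariski open, and they hold generically as soon as there is one example. They are also preserved when points are added.

Given a list $Z$ in $\R^\nu\times\R^m$, choose a basis $f_1,\ldots,f_k$ of the real bilinear forms that vanish on $Z$. Note that $k\geq\nu m-|Z|$. Define a $k\times m$ matrix $B_Z$ of linear forms by
$$B_Z(x)c=(f_1(x,c),\ldots,f_k(x,c))^t,$$
and put $Q_Z=B_Z^tB_Z$. Throughout the paper, Hilbert spaces are complex and operators are bounded.

\begin{lemma}\label{fact}
Let $Z$ be determining and let $H,\K$ be Hilbert spaces. Let $B'(x)\colon\C^m\otimes H\to\K$ be operators that depend linearly on $x\in\R^\nu$, with $B'(x)^*B'(x)=Q_Z(x)\otimes I$ for all $x$. Then there is an isometry $W\colon\C^k\otimes H\to\K$ with $B'(x)=W(B_Z(x)\otimes I)$ for all $x$.
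\end{lemma}

\begin{proof}
Fix $h,h'\in H$, and define for real $x,x',c,c'$
$$T(x,x',c,c')=\langle B'(x)(c\otimes h),B'(x')(c'\otimes h')\rangle-\langle B_Z(x)c\otimes h,B_Z(x')c'\otimes h'\rangle.$$
By assumption $T$ vanishes for $x=x'$. For $(x,c)\in Z$ and $g\in H$ we have $\|B'(x)(c\otimes g)\|=\|B_Z(x)c\|\,\|g\|=0$. So the real and imaginary parts of $T$ satisfy \eqref{van}, and $T=0$. Thus the rule
$$B_Z(x)c\otimes h\mapsto B'(x)(c\otimes h)$$
preserves inner products. The vectors on the left span $\C^k\otimes H$, since the $f_i$ are linearly independent. So the rule extends to an isometry.
\end{proof}

To make $k$ large we need short determining lists. We start with pairs, for which the two lists can be specialized independently. Put
$$\theta=1-\frac1{\sqrt2},\qquad \xi=\sqrt2-1,$$
so that $1-\xi=2\theta$ and $(1-\theta)\xi=\theta$. Let $\delta(m)$ be the distance from $\xi m$ to the nearest integer, and let $w(m)=\theta m+\delta(m)$.

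\begin{lemma}\label{pair}
Let $m_i=\dim C_i$ and $N_i\geq(\nu+3)w(m_i)$ for $i=1,2$. Then generic lists of lengths $N_1$ and $N_2$ form a determining pair.
\end{lemma}

\begin{proof}
Write $w_i=w(m_i)$ and let $u_i$ be the integer nearest to $\xi m_i$. Then $0\leq u_i\leq m_i$ and
\begin{equation}\label{ineq}
m_i-u_i\leq2w_i,\qquad(1-\theta)u_i\leq w_i,\qquad\theta m_i\leq w_i.
\end{equation}
We prove the following by induction on $\nu$. If $\nu=\nu_1+\nu_2$ with integers $\nu_i\geq 0$ and $|\nu_1-\nu_2|\leq1$, and if $N_i\geq(2\nu_i+2)w_i$, then there is a determining pair of lengths $N_1,N_2$. This suffices, since $2\nu_i+2\leq\nu+3$.

For $\nu\leq1$ every alternating form is zero. Let $\nu\geq2$, and assume $\nu_1\geq\nu_2$ by symmetry. Decompose $V=\R e\oplus V'$ and $C_1=U\oplus U'$, with $\dim U=u_1$. Put $N_1'=N_1-(m_1-u_1)$. By \eqref{ineq} and the assumptions,
$$N_1'\geq2\nu_1w_1\geq\nu w_1,\qquad N_2\geq\nu w_2.$$
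We claim that generic lists $Z_1'$ in $V'\times C_1$ and $Z_2$ in $V'\times C_2$, of lengths $N_1'$ and $N_2$, have the following two properties.
\begin{itemize}
\item[(a)] They form a determining pair for $V'$.
\item[(b)] If a trilinear form $S$ on $V'\times C_1\times C_2$ satisfies $S(\cdot,U',\cdot)=0$, $S(x,c,\cdot)=0$ for $(x,c)\in Z_1'$, and $S(x,\cdot,c)=0$ for $(x,c)\in Z_2$, then $S=0$.
\end{itemize}
Property (a) follows from the induction hypothesis for $(\nu_1-1,\nu_2)$. Property (b) is Zariski open, so one example is enough. Since $\lfloor(1-\theta)\nu\rfloor+\lfloor\theta\nu\rfloor\geq\nu-1$, we can split a basis of $V'$ into sets $X_1,X_2$ with $|X_1|\leq(1-\theta)\nu$ and $|X_2|\leq\theta\nu$. Let $Z_1'$ contain all pairs of a vector from $X_1$ and a vector from a basis of $U$. Let $Z_2$ contain all pairs of a vector from $X_2$ and a vector from a basis of $C_2$. By \eqref{ineq} this takes at most $\nu w_1$ and $\nu w_2$ points, respectively. The conditions in (b) then give $S(x,\cdot,\cdot)=0$ for all $x\in X_1\cup X_2$. This proves the claim.

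Now take $Z_1',Z_2$ with (a) and (b). Let $Z_1$ consist of $Z_1'$ and the $m_1-u_1$ points $(e,c)$, where $c$ runs through a basis of $U'$. Assume $T$ is alternating and satisfies \eqref{van}. By (a), it vanishes if the first two arguments lie in $V'$. The form
$$S(x,c,c')=T(e,x,c,c')=-T(x,e,c,c')$$
satisfies the conditions in (b), and so it vanishes too. Since $T(e,e,\cdot,\cdot)=0$, we get $T=0$.
\end{proof}

To pass from pairs to single lists, fix $V=\R^\nu$ and let $N(m)$ be the least length of a determining list in $V\times\R^m$. Clearly $N(m)\leq\nu m$. We estimate the excess
$$g(m)=\max\{0,\ N(m)-\theta(\nu+3)m\}.$$
The next lemma shows that when $\R^m$ is split into blocks, only the largest excess of a block has to be paid.

\begin{lemma}\label{split}
If $m=m_1+\cdots+m_t$ with positive integers $m_a$, then
$$g(m)\leq\max_a g(m_a)+\sum_{a=1}^t\big((\nu+3)\delta(m_a)+1\big).$$
\end{lemma}

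\begin{proof}
Write $\R^m=C_1\oplus\cdots\oplus C_t$ with $\dim C_a=m_a$. Put $N_a=\lceil(\nu+3)w(m_a)\rceil$, and let $N_0$ be the least nonnegative integer with $N_0+N_a\geq N(m_a)$ for $a=1,\ldots,t$. Then $N_0\leq\max_ag(m_a)$.

Choose generic lists $Z_a$ of length $N_a$ in $V\times C_a$, and a generic list $Z_0$ of length $N_0$ in $V\times\R^m$. Let $Z_{0,a}$ be the projection of $Z_0$ to $V\times C_a$. By Lemma \ref{pair}, $(Z_a,Z_b)$ is a determining pair for all distinct $a,b\geq1$. Each $Z_a\cup Z_{0,a}$ is a generic list of length at least $N(m_a)$, and is thus determining in $V\times C_a$.

Let $Z=Z_0\cup Z_1\cup\cdots\cup Z_t$, and let $T$ be alternating and satisfy \eqref{van} for $(Z,Z)$. Then $T(\cdot,\cdot,C_a,C_b)=0$ for $a\neq b$. If $(x,c)\in Z_0$ and $c_a$ is the component of $c$ in $C_a$, this gives
$$T(x,\cdot,c_a,c')=T(x,\cdot,c,c')=0\quad\mbox{for all }c'\in C_a,$$
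and likewise with the last two arguments exchanged. So the restriction of $T$ to $V\times V\times C_a\times C_a$ satisfies \eqref{van} for $Z_a\cup Z_{0,a}$, and vanishes as well. Hence $Z$ is determining and $N(m)\leq N_0+N_1+\cdots+N_t$, which gives the inequality.
\end{proof}

We now choose blocks whose dimensions are denominators of good rational approximations of $\sqrt2$.

\begin{proposition}\label{short}
For all $\nu,m\geq1$ there is a determining list $Z$ in $\R^\nu\times\R^m$ for which the number $k$ of rows of $B_Z$ satisfies
$$k\geq\frac{\nu m}{\sqrt2}-6m-3\sqrt2\,(\nu+3).$$
\end{proposition}

\begin{proof}
Consider the Pell numbers $\pi_0=0$, $\pi_1=1$, $\pi_{j+1}=2\pi_j+\pi_{j-1}$. From $\xi^2=1-2\xi$ we get $\xi\pi_j-\pi_{j-1}=-(-\xi)^j$ by induction. So
$$\delta(\pi_j)\leq\xi^j,\qquad\mbox{and}\qquad\sum_{j\geq1}\xi^j=\frac1{\sqrt2}.$$
We have $g(\pi_1)\leq(\nu+3)/\sqrt2$, since $N(1)\leq\nu$. Apply Lemma \ref{split} to $\pi_2=\pi_1+\pi_1$, and to $\pi_{j+1}=\pi_j+\pi_j+\pi_{j-1}$ for $j\geq2$. Each $\pi_j$ occurs three times as a summand in all of these decompositions together. Adding up, we find
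$$g(\pi_j)\leq\frac{4(\nu+3)}{\sqrt2}+3j.$$
Now let $\pi_l\leq m<\pi_{l+1}$, and note that $l\leq m$. Since $\pi_{j+1}\leq3\pi_j$ for $j\geq1$, the greedy algorithm writes $m$ as a sum of $\pi_1,\ldots,\pi_l$, each used at most twice. Another application of Lemma \ref{split} gives
$$g(m)\leq\frac{6(\nu+3)}{\sqrt2}+5l\leq3\sqrt2\,(\nu+3)+5m.$$
Since $3\theta<1$, we get $N(m)\leq\theta\nu m+6m+3\sqrt2(\nu+3)$. Finally, $k\geq\nu m-N(m)$ for a shortest determining list.
\end{proof}

\section{Polynomials with a unique determinantal representation}\label{unique}

Let $D={\rm diag}(1,2,\ldots,m)$, and let $J$ be the $m\times m$ matrix with all entries equal to $1$. For $y=(y_0,y_1,y_2,y_3)$ put
$$A(y)=y_0I+y_1D+y_2D^2+y_3J.$$
We first show that this pencil is determined by its spectra, and that the same is true after adjoining one more real symmetric matrix. We write $\sigma$ for the spectrum. We will use several times that a positive semidefinite operator whose compression to a subspace is zero vanishes on this subspace.

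\begin{lemma}\label{frame}
Let $A'(y)=y_0I+y_1D'+y_2F'+y_3J'$ with selfadjoint operators $D',F',J'$ on a Hilbert space. If $\sigma(A'(y))\subseteq\sigma(A(y))$ for all $y\in\R^4$, then $A'$ is unitarily equivalent to $A\otimes I_H$, for some Hilbert space $H$.
\end{lemma}

\begin{proof}
The spectrum of $D'$ lies in $\{1,\ldots,m\}$. Let $E_1,\ldots,E_m$ be the corresponding spectral projections. For all real $s$, the assumption on $D'+sF'$ gives
$$\prod_{b=1}^m\big(D'-b+s(F'-b^2)\big)=0.$$
Take the coefficient of $s$ and multiply with $E_a$ from both sides. Only the term with $F'-a^2$ survives, and we get $E_aF'E_a=a^2E_a$. The operator $F'-2aD'+a^2$ is positive semidefinite, because $(D-a)^2$ is. Its compression to the range of $E_a$ is zero, so $F'E_a=a^2E_a$. This shows $F'=(D')^2$.

The diagonal of $J-I$ is zero. So for each $\varepsilon>0$ and all large $s$ we have $\varepsilon I+s(D-a)^2\pm(J-I)\succeq0$. The same then holds for $D'$ and $J'$. Compressing with $E_a$ and letting $\varepsilon\to0$ gives $E_aJ'E_a=E_a$.

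Since $\sigma(J')\subseteq\{0,m\}$, the operator $J'/m$ is the projection onto a closed subspace $H$. Let $U_a$ be the restriction of $(J')^{1/2}$ to the range of $E_a$, viewed as a map to $H$. We have just seen that $U_a$ is an isometry. On $H$ we have $\sum_aU_aU_a^*=J'=mI$. The $m$ summands are projections, so all of them equal $I$, and each $U_a$ is unitary. Use $U_a$ to identify the range of $E_a$ with $H$. Then $D'$ becomes $D\otimes I$, and each block $U_a^*U_b$ of $J'$ becomes the identity.
\end{proof}

\begin{lemma}\label{extend}
Let $X$ be a real symmetric $m\times m$ matrix, and let $X'$ be a selfadjoint operator on $\C^m\otimes H$. If
$$\sigma(A(y)\otimes I+sX')\subseteq\sigma(A(y)+sX)$$
for all $y\in\R^4$ and $s\in\R$, then $X'=X\otimes I$.
\end{lemma}

\begin{proof}
Fix a unit vector $h\in H$, and write the compression of $X'$ to $\C^m\otimes h$ as $X+\Delta$, with a hermitian matrix $\Delta$. By polarization it is enough to show $\Delta=0$ for each $h$.

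Let $\ell\in\R[t]$ have degree at most $2$ and be positive at $1,\ldots,m$. Put
$$v=\Big(\frac1{\ell(1)},\ldots,\frac1{\ell(m)}\Big)^t,\qquad Y=\ell(D)-\frac{J}{v_1+\cdots+v_m}.$$
Then $Y$ is of the form $A(y)$, and $Yv=0$. Also $Y$ is positive definite on the hyperplane $\ker J$. So $0$ is the smallest eigenvalue of $Y$, and it is simple. Let $\lambda(s)$ be the smallest eigenvalue of $Y+sX$, and choose real eigenvectors $v(s)$ for it with $v(s)\to v$ for $s\to0$. The assumption implies
\begin{equation}\label{psd}
Y+sX-\lambda(s)I+s\Delta\succeq0.
\end{equation}
Evaluating at $v(s)$ gives $s\cdot v(s)^t\Delta v(s)\geq0$. Letting $s\to0$ from both sides we find $v^t\Delta v=0$, that is
$$\sum_{a,b}\frac{{\rm Re}\,\Delta_{ab}}{\ell(a)\ell(b)}=0.$$
This holds for an open set of $\ell$, and thus as an identity of rational functions in the three coefficients of $\ell$. Multiplying with $\ell(a)^2$ and putting $\ell=(t-a)^2$ gives $\Delta_{aa}=0$ for all $a$. For $a\neq b$, multiplying with $\ell(a)\ell(b)$ and putting $\ell=(t-a)(t-b)$ then gives ${\rm Re}\,\Delta_{ab}=0$.

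So $v(s)^t\Delta v(s)=0$, and the positive semidefinite matrix in \eqref{psd} must annihilate $v(s)$. This means $\Delta v(s)=0$ for $s\neq0$, and in the limit $\Delta v=0$. Thus $\sum_b\Delta_{ab}/\ell(b)=0$ identically in $\ell$, for each $a$. Multiplying with $\ell(b)$ and putting $\ell=(t-b)^2$ gives $\Delta_{ab}=0$.
\end{proof}

For a list $Z$ in $\R^\nu\times\R^m$ we now define a symmetric pencil of size $m+k$, in the $\nu+4$ variables $z=(y,x)$, and its determinant:
$$L_Z(z)=\begin{pmatrix}A(y)&B_Z(x)^t\\ B_Z(x)&0\end{pmatrix},\qquad p_Z=\det(I+L_Z)=\det\big(I+A(y)-Q_Z(x)\big).$$

\begin{lemma}\label{irr}
The polynomial $p_Z$ is irreducible, of degree at most $2m$.
\end{lemma}

\begin{proof}
The degree bound is clear from the last expression. As a polynomial in $y_0$, $p_Z$ is monic of degree $m$. So in a proper factorization both factors have positive degree in $y_0$ and a constant leading coefficient. The factorization therefore remains proper if we put $x=0$ and $y_2=0$. With $\ell_a=1+y_0+ay_1$, this substitution turns $p_Z$ into
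$$\prod_a\ell_a+y_3\sum_a\prod_{b\neq a}\ell_b.$$
This polynomial is linear in $y_3$ with coprime coefficients, and so it is irreducible.
\end{proof}

\begin{theorem}\label{rigid}
Let $Z$ be determining. Let $L'(z)$ be selfadjoint operators on a Hilbert space that depend linearly on $z\in\R^{\nu+4}$, and assume
$$\sigma(L'(z))\subseteq\sigma(L_Z(z))\cup\{0\}\quad\mbox{for all }z.$$
Then $L'$ is unitarily equivalent to $(L_Z\otimes I_H)\oplus0$, for some Hilbert space $H$. Either summand may be absent.
\end{theorem}

\begin{proof}
We drop the index $Z$. By assumption, for $\lambda\geq0$ we have
\begin{equation}\label{pos}
\lambda I+L(z)\succeq0\ \Longrightarrow\ \lambda I+L'(z)\succeq0.
\end{equation}
Let $P$ and $P'$ be the coefficients of $y_0$ in $L$ and $L'$. Then $P$ is the projection onto the first $m$ coordinates, and $P'$ is a projection as well, since $\sigma(P')\subseteq\{0,1\}$. With respect to the range and the kernel of $P'$ write
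$$L'(z)=\begin{pmatrix}A'(z)&B'(z)^*\\ B'(z)&C'(z)\end{pmatrix}.$$
Fix $z=(y,x)$ and $\varepsilon>0$. For large $s$ the matrices
$$\varepsilon I+sP\pm L(z),\qquad\varepsilon I+s(I-P)\pm L(0,x),\qquad sP+L(y,0)$$
are positive semidefinite, and we apply \eqref{pos} to them. Since $\varepsilon$ is arbitrary, the first gives $C'(z)=0$ and the second gives $A'(0,x)=0$. The third gives $B'(y,0)=0$, because $C'=0$. So $A'$ depends only on $y$, and $B'$ depends only on $x$.

Put $Q'(x)=B'(x)^*B'(x)$. The operator $I+L'(z)$ is invertible if and only if its Schur complement $I+A'(y)-Q'(x)$ is, and the same holds for $L$. If $I+L(z)$ is invertible, then so is $I+L'(z)$. Since $y_0$ has coefficient $I$ in both $A$ and $A'$, varying $y_0$ shows
$$\sigma(A'(y)-Q'(x))\subseteq\sigma(A(y)-Q(x))\quad\mbox{for all }y,x.$$
By the case $x=0$ and Lemma \ref{frame}, we can assume $A'=A\otimes I_H$. Scaling $x$, and multiplying the inclusion with $-1$ if necessary, we obtain
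$$\sigma(A(y)\otimes I+sQ'(x))\subseteq\sigma(A(y)+sQ(x))$$
for all $y$, $x$ and all real $s$. So $Q'(x)=Q(x)\otimes I$ by Lemma \ref{extend}. Lemma \ref{fact} now gives an isometry $W\colon\C^k\otimes H\to\ker P'$ with $B'(x)=W(B(x)\otimes I)$. On the sum of the ranges of $P'$ and $W$, the pencil $L'$ is thus equivalent to $L\otimes I_H$. On the orthogonal complement it is zero.
\end{proof}

\begin{corollary}\label{powers}
Let $Z$ be determining and $r\geq1$. Then each determinantal representation of $p_Z^r$ is unitarily equivalent to $(I+L_Z)^{\oplus r}\oplus I$. In particular its size is at least $r(m+k)$.
\end{corollary}

\begin{proof}
If $p_Z^r=\det(I+L')$, then $L'(z)$ and $L_Z(z)$ have the same nonzero eigenvalues, by \eqref{char}. So Theorem \ref{rigid} applies, and comparing determinants gives $\dim H=r$.
\end{proof}

\begin{theorem}\label{low}
Let $n\geq5$ and $d\geq2$. There is an irreducible polynomial $p$ of degree at most $d$ in $n$ variables, with a symmetric representation $\M$ of size at least
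$$\frac{nd}{\sqrt8}-5n-4d,$$
such that for every $r\geq1$ each representation of $p^r$ is unitarily equivalent to $\M^{\oplus r}\oplus I$.
\end{theorem}

\begin{proof}
Put $\nu=n-4$ and $m=\lfloor d/2\rfloor$, and take $Z$ from Proposition \ref{short}. Let $p=p_Z$ and $\M=I+L_Z$. In view of Lemma \ref{irr} and Corollary \ref{powers}, only the size remains to be estimated. Using $(d-1)/2\leq m\leq d/2$ we get
\begin{align*}
m+k&\geq\frac{nm}{\sqrt2}-(5+2\sqrt2)m-3\sqrt2\,(n-1)\\
&\geq\frac{nd}{\sqrt8}-\Big(\frac1{\sqrt8}+3\sqrt2\Big)n-\frac{5+2\sqrt2}2\,d\ \geq\ \frac{nd}{\sqrt8}-5n-4d.\qedhere
\end{align*}
\end{proof}

For $n\leq4$ or $d=1$ the number $nd/\sqrt8-5n-4d$ is negative. So Theorems \ref{up} and \ref{low} together prove the theorem from the introduction.

\begin{remark}
Since being determining is a Zariski open condition, $Z$ can be chosen rational. So $p$ and $\M$ in Theorem \ref{low} can be taken with rational coefficients.
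\end{remark}

\section{Generalized Clifford algebras without representations}\label{clifford}

The \textit{generalized Clifford algebra} $\A(p)$ of a real zero polynomial $p$ in $n$ variables is the unital complex $*$-algebra with selfadjoint generators $\zeta_1,\ldots,\zeta_n$ and relations
$$\hat p(-a_1\zeta_1-\cdots-a_n\zeta_n,\ a)=0\qquad(a\in\R^n).$$
For irreducible $p$ of degree $d$, it has a finite dimensional unital $*$-representation if and only if some power $p^r$ has a determinantal representation of size $rd$ \cite[Theorem 4.3]{nt}. The following result, together with the example after it, shows that the condition on the size cannot be removed from this equivalence. Allowing infinite dimensional $*$-representations does not help either.

\begin{theorem}\label{nocl}
Let $Z$ be determining and assume $m+k>\deg p_Z$. Then $\A(p_Z)$ has no unital $*$-representation on a nonzero Hilbert space.
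\end{theorem}

\begin{proof}
Assume there is one, and let $L'(z)$ be the image of $\sum_iz_i\zeta_i$. By the relations, the spectrum of $L'(z)$ consists of zeros of $t\mapsto\hat p_Z(-t,z)$. These are eigenvalues of $L_Z(z)$, by \eqref{char}. So $L'$ is equivalent to $(L_Z\otimes I_H)\oplus0$, by Theorem \ref{rigid}. Each $L_Z(z)$ has rank at most $\deg p_Z<m+k$, so each $L'(z)$ has a nonzero kernel. Hence $\hat p_Z(0,z)=0$ for all $z$. This is impossible, since $\hat p_Z(0,z)$ is the leading form of $p_Z$.
\end{proof}

\begin{example}\label{quartic}
Let $m=2$ and $\nu\geq3$. Let $Z$ consist of the points $(e_j,c_j)$ for $j=1,\ldots,\nu$, where $e_j$ is the standard basis vector and $c_j=(j,-1)^t$. If $T$ is alternating and satisfies \eqref{van}, then $T(e_j,e_l,c,\cdot)$ vanishes for $c=c_j$ and for $c=c_l$. For $j\neq l$ these two vectors span $\R^2$. So $Z$ is determining. We can take $B_Z$ with the rows $(x_j,\ jx_j)$, so that $k=\nu$.

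For $m=2$, the matrix $A(y)$ runs through all real symmetric matrices. So $I+L_Z$ arises by a surjective linear substitution from the following pencil in $\nu+3$ variables:
$$\M_\nu=\begin{pmatrix}
1+u_1&u_2&x_1&x_2&\cdots&x_\nu\\
u_2&1+u_3&x_1&2x_2&\cdots&\nu x_\nu\\
x_1&x_1&1&&&\\
x_2&2x_2&&1&&\\
\vdots&\vdots&&&\ddots&\\
x_\nu&\nu x_\nu&&&&1
\end{pmatrix}.$$
Pulling back along this substitution, our results apply to its determinant
$$q_\nu=\Big(1+u_1-\sum_jx_j^2\Big)\Big(1+u_3-\sum_jj^2x_j^2\Big)-\Big(u_2-\sum_jjx_j^2\Big)^2.$$
This is an irreducible quartic. For every $r\geq 1$, the smallest representation of $q_\nu^r$ has size exactly $r(\nu+2)$, while the degree of $q_\nu^r$ is $4r$. The algebra $\A(q_\nu)$ has no unital $*$-representation on a nonzero Hilbert space. The first case is a quartic in six variables with a symmetric representation of size five.
\end{example}

\begin{remark}
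In \cite[Theorem 3.1]{nt2}, Netzer and Thom show that the hyperbolicity cone of an irreducible hyperbolic form $\hat p$ is spectrahedral, provided $-1$ is not a sum of hermitian squares in $\A(p)$. The first step of their proof constructs, from this hypothesis, a unital $*$-representation by bounded operators on a nonzero space. So $-1$ is a sum of hermitian squares in $\A(q_\nu)$.

On the other hand, write $\M_\nu=I+L$. For generic $z$ the matrix $L(z)$ has a negative eigenvalue, so by \eqref{char} its smallest eigenvalue is the smallest zero of $\hat q_\nu(-t,z)$. By continuity this holds for all $z$. The hyperbolicity cone of $\hat q_\nu$ in direction $(1,0,\ldots,0)$ is therefore the spectrahedron $\{(t,z)\mid tI+L(z)\succeq0\}$. So the sufficient condition of \cite{nt2} is not necessary, even if $p$ itself has a symmetric determinantal representation.
\end{remark}

\end{document}
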